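# The Redundancy Cost of Random Access in DNA Storage: Bounds for All Linear Codes at Every Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random access coverage depth problem, $k$ information strands are encoded into $n$ strands by a generator matrix, and these are read uniformly at random until a requested information strand can be decoded. The smallest possible worst-case expected number of reads is denoted by $T_q(n,k)$. We attach to each information strand an explicit cost, determined by its recovery probabilities, and prove that for every generator matrix over every finite field the costs add up to at most $n$. The proof rests on an exchange inequality for the expected rank of a random set of vectors.

This gives an explicit lower bound on $T_q(n,k)$ at every rate. For example, $T_q(2k,k)>0.895k$, while the bound of Bar-Lev et al. and the known construction give about $0.614k$ and $0.946k$ for large $k$. The resulting trade-off between redundancy and reads is asymptotically exact when the archive also holds sufficiently large files with suitable deadlines. Without such files we do not match it exactly. There, codes from graphs come within $6\%$ of the bound at five rates that we evaluate numerically. They also show that the largest saving over uncoded storage has order $k(1-R)^2$ at the rates $R=2/(d+2)$ and $R=d/(d+2)$, for $d\ge2$.

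## 1. Introduction

A DNA storage system has two main costs: the number of strands synthesized when the data is written, and the number sequenced when it is read. Since the sequencer returns strands at random, a user who wants one small piece of the data mostly reads strands of no interest. Coding can reduce this waste, at the price of synthesizing more strands. This paper studies how many reads a given amount of redundancy can save.

The question was formalized in [1] as the *random access coverage depth problem*. Without coding, a requested strand takes $k$ reads on average. The lower bounds in [1] are $(k+1)/2$ and
$$T_q(n,k)\ge n-\frac{n(n-k)}{k}(H_n-H_{n-k}),\tag{1}$$
where $H_n$ is the $n$-th harmonic number. We start from [2], which shows that the expected recovery time of an *encoded* strand, averaged over all encoded strands, is always $k$. Systematic encoders of recovery balanced codes therefore save nothing. The same work obtains savings by repeating the systematic part, and asks to close the gap between the constructions and (1).

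On the construction side, the ratio $0.9456$ is achievable at rate $1/2$ [1, 3]. At vanishing rate, $\pi^2/12$ was achieved in [4] and $0.7869$ in [6]. On the converse side, the lower bounds of [1] were sharpened in [5], which settles the case $n=k+1$. The asymptotic bound $\pi/4$ is known for binary fully symmetric matrices under peeling [6], and for symmetric ensembles of bounded column weight under optimal decoding [7]. These last two bounds do not depend on the rate and do not apply to arbitrary matrices.

We prove that every generator matrix, with $\rho=(n-k)/k$, has average random access expectation at least
$$n\,\Theta(\rho),\qquad \Theta(\rho):=\max_{0<\gamma\le1}\Bigg(1-\gamma\rho-\sum_{m\ge1}\frac{(1-m\gamma)_+^{\,m+1}}{m(m+1)}\Bigg),\tag{2}$$
where $x_+=\max(x,0)$. For large $k$, this removes more than $80\%$ of the gap between (1) and the constructions at each rate in Table 1. The function $\Theta$ is the exact asymptotic trade-off when the strands are stored together with large enough files that have suitable deadlines. We do not determine $T_q(n,k)$ itself.

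Our main tool is modeled on a theorem of Dughmi, Roughgarden and Yan [9], that the expected rank of a Poisson sample from a matroid is concave in the intensities. We use their description of the Hessian by parallel classes. The new step uses the integrality of column multiplicities, and this step makes the bound depend on the rate. Our cost inequality extends, for linear codes and random sampling, the length bound for priority encoding [10] from hard deadlines to arbitrary recovery probabilities. Related converse bounds for systematic linear codes at two erasure rates appear in [11].

Section 2 states the problem and Section 3 proves the exchange inequality. Section 4 derives the cost inequality. Section 5 proves (2) and gives two consequences concerning systematic encoders. Section 6 contains the constructions, and Section 7 lists open questions.

## 2. Problem Statement

Let $1\le k\le n$, let $q$ be a prime power, and let $G\in\mathbb F_q^{k\times n}$ have rank $k$ and columns $g_1,\dots,g_n$. We write $R=k/n$, $r=n-k$ and $\rho=r/k$. The matrix is not assumed to be systematic unless we say so.

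Columns are drawn independently and uniformly at random. For $v\in\mathbb F_q^k$, let $\tau(v)$ be the number of draws until $v$ lies in the span of the drawn columns, and let $\tau_i=\tau(e_i)$.

**Problem 1.** Let
$$T_{\max}(G)=\max_{i\in[k]}\mathbb E[\tau_i],\qquad T_{\rm ave}(G)=\frac1k\sum_{i=1}^k\mathbb E[\tau_i].$$
Determine $T_q(n,k)=\min_G T_{\max}(G)$.

Our lower bounds hold for $T_{\rm ave}$, and hence for $T_{\max}$. It is convenient to replace the draws by an erasure channel.

**Notation 1.** For $0<p<1$ put $\bar p=1-p$. A *$p$-sample* of a finite multiset $A$ of vectors contains each element independently with probability $p$. If $V$ is its span, we let
$$f_A(p)=\mathbb E[\dim V],\qquad u_A(v,p)=\Pr[v\notin V].$$
We drop the subscript when $A$ is the multiset of columns of $G$. The function $u_i(p)=u(e_i,p)$ is the **recovery curve** of the $i$-th information strand. We also write $\theta(v)=\mathbb E[\tau(v)]/n$.

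**Lemma 1.** We have
$$\theta(v)=\int_0^1\frac{u(v,p)}{\bar p}\,dp\qquad\text{and}\qquad f'(p)=\frac1{\bar p}\sum_{j=1}^n u(g_j,p).$$

*Proof.* Make the draws at the arrival times of a Poisson process of rate $n$. The expected time until $v$ is spanned is then $\theta(v)$. The columns seen by time $t$ form a $p$-sample with $p=1-e^{-t}$. Hence $\theta(v)=\int_0^\infty u(v,1-e^{-t})\,dt$, which is the first formula.

The derivative of the expected rank with respect to the probability of including $g_j$ is the probability that the other included columns do not span $g_j$. This equals $u(g_j,p)/\bar p$, and the second formula follows. ∎

Integrating the second formula gives
$$\sum_{j=1}^n\theta(g_j)=k.\tag{3}$$
This is [2, Theorem 1], in the form of the area theorem for the erasure channel [12].

**Example 1.** The matrix in [2, Example 1] has columns $e_1,e_2,e_1,e_2,e_1+e_2$. Its recovery curves are $u_i(p)=\bar p^3+\bar p^4-\bar p^5$. Lemma 1 gives $\mathbb E[\tau_i]=5\left(\frac13+\frac14-\frac15\right)=\frac{23}{12}$.

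## 3. An Exchange Inequality for the Expected Rank

Identity (3) concerns only the columns of $G$. To reach the vectors $e_i$, we compare the columns with a second, arbitrary multiset.

**Theorem 1.** For all finite multisets $A,B$ of vectors in $\mathbb F_q^k$ and all $0<p<1$,
$$f_B(p)\le f_A(p)+\frac p{\bar p}\Bigg(\sum_{b\in B}u_A(b,p)-\sum_{a\in A}u_A(a,p)\Bigg).$$

*Proof.* Treat $A$ and $B$ as disjoint. Let each element $v$ of their union be absent with probability $x_v$, independently, and let $V$ be the span of the elements that are present. Then $\Phi=\mathbb E[\dim V]$ is a polynomial of degree at most one in each $x_v$.

We first compute its derivatives. Let $W$ be the span of the present elements other than $v$. Then $\partial_v\Phi=-\Pr[v\notin W]$. Moreover, $v\notin V$ holds exactly when $v$ is absent and $v\notin W$. Thus
$$x_v\,\partial_v\Phi=-\Pr[v\notin V].\tag{4}$$
Write $v\sim w$ if $v,w\notin V$ and $V+\langle v\rangle=V+\langle w\rangle$. For distinct elements $v,w$, let $W$ now be the span of the present elements other than these two. The second difference
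$$\dim(W+\langle v,w\rangle)-\dim(W+\langle v\rangle)-\dim(W+\langle w\rangle)+\dim W$$
equals $-1$ if $v$ and $w$ are nonzero and proportional modulo $W$, and equals $0$ otherwise. Since $v\sim w$ forces both elements to be absent,
$$x_vx_w\,\partial_v\partial_w\Phi=-\Pr[v\sim w].\tag{5}$$

We now move from $A$ to $B$ along a hyperbola. For $\bar p\le x\le1$, set $x_a=x$ on $A$ and $x_b=\bar p/x$ on $B$, and let $\varphi(x)$ be the resulting value of $\Phi$. Then $\varphi(\bar p)=f_A(p)$ and $\varphi(1)=f_B(p)$. Along this path,
$$\frac{x_a'}{x_a}=\frac1x,\qquad \frac{x_b'}{x_b}=-\frac1x,\qquad x_a''=0,\qquad \frac{x_b''}{x_b}=\frac2{x^2}.$$
The relation $\sim$ partitions the elements outside $V$ into classes. Suppose that the class $c$ has $a_c$ elements from $A$ and $b_c$ elements from $B$. By (4),
$$x\varphi'(x)=\mathbb E\sum_c(b_c-a_c).$$
By (4) and (5),
$$\begin{aligned}-x^2\varphi''(x)&=\mathbb E\sum_c\big(a_c(a_c-1)+b_c(b_c-1)-2a_cb_c+2b_c\big)\\&=\mathbb E\sum_c(a_c-b_c)(a_c-b_c-1).\end{aligned}$$
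A product of two consecutive integers is nonnegative, so $\varphi$ is concave. Therefore $\varphi(1)\le\varphi(\bar p)+p\,\varphi'(\bar p)$. At $x=\bar p$ the space $V$ is the span of a $p$-sample of $A$, and so
$$\bar p\,\varphi'(\bar p)=\sum_{b\in B}u_A(b,p)-\sum_{a\in A}u_A(a,p).$$
This proves the theorem. ∎

**Remark 1.** The proof uses only the rank function and parallel classes in contractions. Theorem 1 therefore holds in every matroid.

## 4. The Cost of a Recovery Curve

We apply Theorem 1 with $B$ consisting of repeated information strands. This leads to the following definition.

**Definition 1.** For $0<p<1$ and $0\le y\le1$, let
$$\psi_p(y)=\sup_{m\in\mathbb Z_{\ge0}}\Big(1-\bar p^{\,m}-m\frac p{\bar p}\,y\Big).$$
The **cost** of a measurable function $u:(0,1)\to[0,1]$ is
$$\Lambda(u)=1+\int_0^1\frac{\psi_p(u(p))}{p^2}\,dp.$$

**Lemma 2.** The function $\psi_p$ is continuous, nonnegative and nonincreasing, with $\psi_p(0)=1$. It is affine on each interval $[\bar p^{\,m+1},\bar p^{\,m}]$, and
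$$\psi_p(\bar p^{\,d})=p^2\sum_{m=1}^{d-1}m\,\bar p^{\,m-1}\qquad\text{for all integers } d\ge0.\tag{6}$$

*Proof.* Passing from $m$ to $m+1$ changes the expression in the supremum by $\frac p{\bar p}(\bar p^{\,m+1}-y)$. Hence $m$ is a maximizer for $y\in[\bar p^{\,m+1},\bar p^{\,m}]$. On this interval, of length $p\bar p^{\,m}$, the slope is $-mp/\bar p$. Together with $\psi_p(1)=0$, this gives (6). The right side of (6) tends to $1=\psi_p(0)$ as $d\to\infty$, which gives continuity at $0$. ∎

We can now state the central inequality of the paper.

**Theorem 2.** For every rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$,
$$\sum_{i=1}^k\Lambda(u_i)\le n.$$

*Proof.* Fix $p$. Let $A$ be the columns of $G$, and let $B$ contain $m_i$ copies of $e_i$ for each $i$. Then $f_B(p)=\sum_i(1-\bar p^{\,m_i})$. Theorem 1 and Lemma 1 give
$$\sum_{i=1}^k\Big(1-\bar p^{\,m_i}-m_i\frac p{\bar p}\,u_i(p)\Big)\le f(p)-pf'(p).$$
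Taking the supremum over each $m_i$, we obtain
$$\sum_{i=1}^k\psi_p(u_i(p))\le f(p)-pf'(p).\tag{7}$$
The derivative of $-f(p)/p$ is $(f-pf')/p^2$, and $f(p)\le np$. Thus, for $0<t\le1$,
$$\int_0^t\frac{f(p)-pf'(p)}{p^2}\,dp\le n-\frac{f(t)}t.\tag{8}$$
Divide (7) by $p^2$, integrate, and apply (8) with $t=1$ and $f(1)=k$. ∎

Two kinds of curves will be important. A strand that is recovered exactly when $p$ exceeds a deadline $t$ has cost $1+\int_t^1p^{-2}dp=1/t$, as in priority encoding [10]. The second kind describes a strand that is stored once and gains one further usable copy at each of a sequence of thresholds.

**Definition 2.** The **staircase** with thresholds $0\le t_1\le t_2\le\dots\le1$, finite or infinite in number, is
$$u^*(p)=\bar p^{\,d(p)},\qquad d(p)=1+|\{m:t_m<p\}|,$$
where $\bar p^{\,\infty}=0$.

By (6), its cost is
$$\Lambda(u^*)=1+\sum_m\int_{t_m}^1m\,\bar p^{\,m-1}dp=1+\sum_m(1-t_m)^m.\tag{9}$$

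**Example 2.** Consider the matrices $G^x$ of [2], which consist of $x$ copies of the identity and $\beta k$ parity columns of a systematic MDS code. Fix $x$ and $\beta>0$, let $k\to\infty$ over large enough fields, and define $t$ by $\beta t=(1-t)^x$. By the law of large numbers, $u_i(p)$ tends to $\bar p^{\,x}$ for $p<t$ and to $0$ for $p>t$. This is the staircase with $t_m=0$ for $m<x$ and $t_m=t$ for $m\ge x$. Its cost is
$$x+\frac{(1-t)^x}{t}=x+\beta,$$
which is the number of columns per information strand. These matrices therefore meet Theorem 2 asymptotically with equality.

## 5. The Random Access Expectation at Every Rate

### 5.1. The general bound

It remains to find the curve with the smallest expectation for a given cost. Let
$$\Xi(\gamma)=1-\sum_{m\ge1}\frac{(1-m\gamma)_+^{\,m+1}}{m(m+1)},$$
so that $\Theta(\rho)=\max_\gamma(\Xi(\gamma)-\gamma\rho)$. The derivative $\Xi'(\gamma)=\sum_m(1-m\gamma)_+^m$ decreases strictly and continuously from $\infty$ to $0$ on $(0,1]$. Hence the maximum is attained at the unique solution $\gamma(\rho)\in(0,1]$ of
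$$\sum_{m\ge1}(1-m\gamma)_+^{\,m}=\rho.\tag{10}$$

**Lemma 3.** For every measurable $u:(0,1)\to[0,1]$ and every $0<\gamma\le1$,
$$\int_0^1\frac{u(p)}{\bar p}\,dp+\gamma\big(\Lambda(u)-1\big)\ge\Xi(\gamma).$$
Equality holds for the staircase whose thresholds are the multiples $t_m=m\gamma$ smaller than $1$.

*Proof.* Fix $p$, and consider $y/\bar p+\gamma\psi_p(y)/p^2$ as a function of $y\in[0,1]$. By Lemma 2, its infimum equals its infimum over the points $y=\bar p^{\,d}$. At $d=0$ its value is $1/\bar p>1$. At $d\ge1$, formula (6) and the identity $\bar p^{\,d-1}=1-p\sum_{m=1}^{d-1}\bar p^{\,m-1}$ give the value
$$1-\sum_{m=1}^{d-1}\bar p^{\,m-1}(p-m\gamma).$$
The minimum is thus $1-\sum_m\bar p^{\,m-1}(p-m\gamma)_+$, and the stated staircase attains it. The lemma follows on integrating, because
$$\int_0^1\bar p^{\,m-1}(p-m\gamma)_+\,dp=\frac{(1-m\gamma)_+^{\,m+1}}{m(m+1)}.\qquad∎$$

**Theorem 3.** Every rank-$k$ matrix $G\in\mathbb F_q^{k\times n}$ satisfies $T_{\rm ave}(G)\ge n\,\Theta(\rho)$. In particular,
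$$T_q(n,k)\ge n\,\Theta\Big(\frac{n-k}k\Big)\qquad\text{for all }q,\ n,\ k.$$

*Proof.* By Lemmas 1 and 3, $\theta(e_i)\ge\Xi(\gamma)-\gamma(\Lambda(u_i)-1)$ for every $i$. By Theorem 2, the average of $\Lambda(u_i)-1$ over $i$ is at most $\rho$. Average over $i$ and maximize over $\gamma$. ∎

**Corollary 1.** Let $G\in\mathbb F_q^{k\times n}$ have rank $k$.

1. If $r\le k/2$, then $\displaystyle T_{\rm ave}(G)\ge k-\frac{r^2(k-r)}{2k^2}$.
2. If $n=2k$, then $T_{\rm ave}(G)>0.895k$.
3. For every $n$, we have $T_{\rm ave}(G)\ge\pi k/4$.

*Proof.* For the first claim take $\gamma=1-\rho\ge1/2$. Only $m=1$ contributes, so $\Theta(\rho)=1-\rho+\rho^2/2$. Multiplying by $n=k(1+\rho)$ gives the claim.

For the second claim take $\gamma=1/4$. Then
$$\Theta(1)\ge\tfrac34-\tfrac9{32}-\tfrac1{48}-\tfrac1{3072}>0.4475.$$

For the third claim, use $(1-m\gamma)_+\le e^{-m\gamma}$ and the fact that $(1-e^{-\gamma s})/s$ decreases in $s$ and is at most $\gamma$. We get
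$$\Xi(\gamma)\ge\sum_{m\ge1}\frac{1-e^{-\gamma m(m+1)}}{m(m+1)}\ge\int_2^\infty\frac{1-e^{-\gamma s^2}}{s^2}\,ds\ge\sqrt{\pi\gamma}-2\gamma.$$
Taking $\gamma=\pi/(4(\rho+2)^2)$ yields $T_{\rm ave}(G)\ge\frac{\pi k}4\cdot\frac{\rho+1}{\rho+2}$. Repeating every column the same number of times leaves $T_{\rm ave}$ unchanged and makes $\rho$ arbitrarily large. ∎

For $n=k+1$ the exact result of [5] is slightly stronger than the first claim.

### 5.2. Systematic generator matrices

For systematic matrices of high rate, it is better to apply Theorem 3 to the dual code. Let $G=(I_k\mid P)$ with $r\ge1$, and let $G^*=(-P^{\mathsf T}\mid I_r)$. Stars denote quantities attached to $G^*$. We use the duality identity of [8],
$$\theta(g_j)+\theta^*(g_j^*)=1.\tag{11}$$
To see it in our notation, let $S$ and $S'$ partition $[n]\setminus\{j\}$. Exactly one of $g_j\in\langle g_\ell:\ell\in S\rangle$ and $g_j^*\in\langle g^*_\ell:\ell\in S'\rangle$ holds. If $S$ is a $p$-sample then $S'$ is a $\bar p$-sample, and (11) follows from Lemma 1.

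**Corollary 2.** If $G$ is systematic and $r\ge1$, then
$$T_{\rm ave}(G)\ge k-\frac rk\Big(r-n\,\Theta(k/r)\Big).$$

*Proof.* By (3) and (11),
$$k\,T_{\rm ave}(G)=kn-n\sum_{j>k}\theta(g_j)=(k-r)n+r\,T_{\rm ave}(G^*).$$
Now use $(k-r)n=k^2-r^2$ and apply Theorem 3 to $G^*$. ∎

It was asked in [2] whether systematic encoders outperform non-systematic ones. The next bound depends only on the code, since $f$ does not change with the choice of generator matrix.

**Corollary 3.** Every generator matrix $G$ of an $[n,k]_q$ code satisfies
$$T_{\rm ave}(G)\ge k-\frac{k-f(R)}R.$$

*Proof.* Taking $m=1$ in Definition 1 gives $\psi_p(y)\ge p-py/\bar p$. Also $f-pf'\ge0$ by (7). For $p\le R$, inequality (7) therefore implies
$$\sum_{i=1}^k\frac{u_i(p)}{\bar p}\ge k-\frac{f-pf'}p\ge k-R\,\frac{f-pf'}{p^2}.$$
Integrating over $(0,R)$ and using (8) gives $\sum_i\theta(e_i)\ge kR-k+f(R)$. Divide by $R$. ∎

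Suppose that the rates of a sequence of codes tend to a limit $R_0\in(0,1)$, and that the codes achieve capacity on the erasure channel. Then $f'(p)/n\to0$ for $p>R_0$, so $k-f(R)=\int_R^1f'=o(k)$. This applies to MDS codes and, by [13], to binary Reed–Muller codes. Their systematic encoders have expectation exactly $k$ by [2]. Corollary 3 shows that no other generator matrix of these codes gains more than $o(k)$.

## 6. Approaching the Bound

### 6.1. Archives that also contain files

In (9), the copy that becomes usable at $t_m$ costs $(1-t_m)^m$ columns, which is less than one. We realize this cost by adding to the copy a random combination of the strands of a file with deadline $t_m$. If the strand is already known, the column helps to decode the file. Otherwise it reveals the strand once the file is decoded.

**Notation 2.** Fix $0<t_1\le\dots\le t_M<1$, with staircase $u^*$, and fix real numbers
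$$\kappa_m\ge t_m\big(1-(1-t_m)^m\big),\qquad m\in[M].\tag{12}$$
For each $h$, the information consists of $h$ *single strands* $e_1,\dots,e_h$ and $M$ *files*, where file $m$ has $\lfloor\kappa_mh\rfloor$ further strands. A sequence of full-rank generator matrices indexed by $h$ **meets the deadlines** if, for all $m$ and all $p>t_m$, a $p$-sample recovers file $m$ with probability tending to $1$. Let
$$\lambda=\Lambda(u^*)+\sum_{m=1}^M\frac{\kappa_m}{t_m}.$$

**Theorem 4.** Fix $q$ and assume (12). Consider the sequences of matrices that meet the deadlines and satisfy
$$\limsup_{h\to\infty}\,\max_{i\le h}u_i(p)\le u^*(p)\qquad\text{for all }p.$$
Every such sequence has $\liminf n/h\ge\lambda$. There is such a sequence with $n/h\to\lambda$ whose matrices have $e_1,\dots,e_h$ among their columns.

*Proof.* By Lemma 2 and Fatou's lemma, every single strand has cost at least $\Lambda(u^*)-o(1)$, and every strand of file $m$ has cost at least $1/t_m-o(1)$. Both estimates are uniform over the strands. Theorem 2 now gives the lower bound.

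For the construction, let $F_m$ be the span of the basis vectors of file $m$, and put
$$c_m=\frac{\kappa_m}{t_m}-1+(1-t_m)^m,$$
which is nonnegative by (12). For each $i\le h$ we take the column $e_i$, called copy $0$ of $i$. For each $m\in[M]$ we also take a column $e_i+w_{i,m}$ with $w_{i,m}\in F_m$, called copy $m$ of $i$. Finally, we take $\lceil c_mh\rceil$ extra columns from each $F_m$. All the vectors in $F_m$ are chosen independently and uniformly. By (9),
$$\frac nh\to1+\sum_{m}(1+c_m)=\lambda.$$

Fix $m$ and take a sample at level $p_m=t_m+h^{-1/3}$. For $j\le m$, call an index $i$ *$j$-useful* if the sample contains its copy $j$ and at least one of its copies $0,\dots,j-1$. Let $N_j$ be the number of $j$-useful indices plus the number of sampled extra columns from $F_j$. Then $N_j$ is a sum of $O(h)$ independent indicators, and
$$\mathbb E[N_j]\ge hp_m\big(1-(1-p_m)^j+c_j\big)\ge hp_m\frac{\kappa_j}{t_j}\ge\kappa_jh+\kappa_jh^{2/3}.$$
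By Chebyshev's inequality, $N_j\ge\kappa_jh+\sqrt h$ with probability $1-o(1)$.

Condition on the set of sampled positions. The vectors $w_{i,j}$ of the $j$-useful indices, together with the sampled extra columns, are $N_j$ independent uniform vectors of $F_j$. They fail to span $F_j$ with probability at most $q^{\dim F_j-N_j}$. If files $1,\dots,j-1$ are recovered, then $e_i$, and hence $w_{i,j}$, lies in the span of the sample for every $j$-useful $i$. By induction on $j$, files $1,\dots,m$ are all recovered with probability $1-o(1)$.

For a given matrix, let $\varepsilon_m$ be the probability that a $p_m$-sample fails to recover one of the files $1,\dots,m$. We have shown that the mean of $\sum_m\varepsilon_m$ over the random matrix tends to $0$. We may therefore fix matrices with $\sum_m\varepsilon_m\to0$. They meet the deadlines, and they have full rank as soon as $\varepsilon_M<1$.

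Finally, fix $p$ and let $m$ be the number of thresholds below $p$. Once files $1,\dots,m$ are recovered, any one of the copies $0,\dots,m$ of $i$ recovers $e_i$. Hence, for large $h$,
$$u_i(p)\le\bar p^{\,m+1}+\varepsilon_m=u^*(p)+o(1),$$
where $\varepsilon_0=0$. ∎

Choosing the thresholds of Lemma 3 shows that $\Theta$ is the exact trade-off in this setting.

**Corollary 4.** Fix $q$ and $\rho>0$. Let $t_1,\dots,t_M$ be the positive multiples of $\gamma(\rho)$ smaller than $1$, and assume (12). Consider all sequences of matrices that meet the deadlines and have
$$\frac nh\to1+\rho+\sum_m\frac{\kappa_m}{t_m}.$$
Among them, the smallest possible value of $\liminf_h\max_{i\le h}\mathbb E[\tau_i]/n$ is exactly $\Theta(\rho)$. The same holds for the average over $i\le h$.

*Proof.* As above, the files have total cost at least $h\sum_m\kappa_m/t_m-o(h)$. By Theorem 2, the single strands have average cost at most $1+\rho+o(1)$. Lemma 3 gives the lower bound.

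By (9) and (10) we have $\Lambda(u^*)=1+\rho$, so the matrices of Theorem 4 have the required length. They satisfy $u_i(p)/\bar p\le1$ for $i\le h$, because $e_i$ is a column. Bounded convergence and the equality case of Lemma 3 give
$$\limsup_h\max_{i\le h}\theta(e_i)\le\int_0^1\frac{u^*(p)}{\bar p}\,dp=\Theta(\rho).\qquad∎$$

### 6.2. Codes from graphs

We return to Problem 1, where there are no files. For a $d$-regular graph $\Gamma$ on $[k]$ with $d\ge2$, let $G_\Gamma$ have the columns $e_1,\dots,e_k$ and one column $e_i-e_j$ for each edge $ij$. Its rate is $2/(d+2)$, and the rate of $G_\Gamma^*$ is $d/(d+2)$. Up to signs, the case $d=2$ is the rate-$1/2$ construction of [1, 3]. For every $d$ there are $d$-regular graphs of arbitrarily large girth [14].

For $0<p<1$, let $y$ be the unique solution in $(0,1)$ of $y=\bar p+p\bar p\,y^{d-1}$. Put
$$w=y^{d-1},\qquad S_d=\frac d2\int_0^1\bar p\,w(1-w)\,dp.$$

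**Proposition 1.** Fix $d\ge2$ and any $q$. As the girth of $\Gamma$ tends to infinity,
$$\frac{T_{\max}(G_\Gamma)}k\to1-S_d\qquad\text{and}\qquad\frac{T_{\max}(G^*_\Gamma)}{dk/2}\to1-\frac{4S_d}{d^2}.$$
Moreover, $\inf_{d\ge2}S_d>0$.

*Proof.* Take a $p$-sample. Call a vertex $i$ *marked* if $e_i$ is sampled, and form components using the sampled edges. Then $e_i$ is spanned exactly when the component of $i$ contains a marked vertex. The vector $e_i-e_j$ is spanned exactly when $i$ and $j$ lie in one component or both components contain marked vertices.

The radius-$L$ neighborhood of the vertex or edge decides these events, unless one of the components reaches its boundary without meeting a marked vertex. That has probability at most $2\bar p^{\,L}$. Hence the probabilities converge, uniformly over vertices and edges, to their values on the infinite $d$-regular tree.

On the tree, the probability that a given edge does not lead from $i$ to a marked vertex satisfies the equation defining $y$. Consequently,
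$$\frac{u(e_i,p)}{\bar p}\to yw=\bar pw+p\bar pw^2,\qquad\frac{u(e_i-e_j,p)}{\bar p}\to1-(1-\bar pw)^2.$$
The second limit exceeds the first by $\bar pw(1-w)$. Both ratios are at most $1$. By Lemma 1, $\theta(e_i)$ and $\theta(e_i-e_j)$ therefore converge uniformly to limits $\theta_1$ and $\theta_2$ with $\theta_2-\theta_1=2S_d/d$. Identity (3) gives $\theta_1+\frac d2\theta_2=1$. Solving these two equations,
$$\Big(1+\frac d2\Big)\theta_1=1-S_d,\qquad\Big(1+\frac d2\Big)(1-\theta_2)=\frac d2-\frac{2S_d}d.$$
The first equation is the claim for $G_\Gamma$. The information strands of $G_\Gamma^*$ correspond to the edges, so the second equation and (11) give the claim for $G^*_\Gamma$.

Each $S_d$ is positive, and it remains to treat large $d$. From $y\ge\bar p$ we get $w\ge\bar p^{\,d-1}$. From $1-y=p(1-\bar pw)\ge p(1-w)$ we get
$$(d-1)p(1-w)\le-\ln w\le\frac{1-w}w,$$
and so $w\le1/((d-1)p)$. On the interval $2\le(d-1)p\le3$, the integrand defining $S_d$ is thus at least $\bar p^{\,d}/2$. Hence $\liminf_dS_d\ge e^{-3}/4$. ∎

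**Corollary 5.** There is an absolute constant $c>0$ such that, for every $q$ and every rate $R$ of the form $2/(d+2)$ or $d/(d+2)$ with $d\ge2$,
$$c\,(1-R)^2\le1-\inf_{k/n=R}\frac{T_q(n,k)}k\le2(1-R)^2.$$
The upper bound holds at every rate.

*Proof.* The lower bound follows from Proposition 1 with $c=\inf_dS_d$. For $R\ge2/3$, Corollary 1 bounds the middle expression by $\rho^2/2\le\frac98(1-R)^2$. For $R<2/3$, it bounds it by $1-\pi/4<\frac29<2(1-R)^2$. ∎

Table 1 compares the bounds with these constructions. The values from Theorem 3 use $\gamma=\frac1{18},\frac1{10},\frac14,\frac12,\frac23$, respectively. They and the values from Corollary 2 are rounded down. The last row was obtained by numerical integration with $d=6,4,2,4,6$.

| Rate $R$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ |
|---|---|---|---|---|---|
| Lower bound (1), $k\to\infty$ | 0.548 | 0.567 | 0.614 | 0.676 | 0.717 |
| Theorem 3, all matrices, all $k$ | 0.837 | 0.855 | 0.895 | 0.937 | 0.962 |
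| Corollary 2, systematic matrices, all $k$ | – | – | 0.895 | 0.963 | 0.981 |
| Proposition 1, achievable as $k\to\infty$ | 0.860 | 0.886 | 0.946 | 0.972 | 0.984 |

*Table 1. Bounds on the random access expectation, divided by the number of information strands.*

## 7. Discussion and Future Work

We showed that the length of a linear code is at least the total cost of the recovery curves of its information strands, and derived a lower bound on $T_q(n,k)$ at every rate. The cost inequality is met asymptotically by the MDS-based matrices $G^x$ of [2], and by the archives of Theorem 4. Several questions remain open.

- The construction behind Corollary 4 needs the files, so it does not determine $T_q(n,k)$. In particular, the optimal ratio at rate $1/2$ is only known to lie between $0.895$ and $0.946$.
- At high rates, Corollary 2 is stronger than Theorem 3 but assumes a systematic matrix. We do not know whether $T_q(n,k)$ is always attained by one. Corollary 3 settles the comparison only asymptotically, and only within code families such as MDS and Reed–Muller codes.
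- For a systematic matrix, inequality (7) holds for both $G$ and $G^*$ at every $p$. Combining the two before integrating may narrow the gap near rate $1/2$.
- Theorem 1 relies on parallel classes, which have no direct analogue for array codes or nonlinear codes. It would be interesting to know whether Theorem 2 extends to them.
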